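# Recovering Linear Objectives under Hidden Convex Constraints using Smoothed Comparison Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent maximizes an unknown linear objective over an unknown convex body in $[0,1]^n$, subject to one further linear constraint that the algorithm chooses. The algorithm never sees a solution. It submits two constraints and is told which of the two optimal solutions scores higher under an unknown weight vector. Barat, Barman, Das and Midigeshi recovered the objective when the body is the cube, and asked about general linear programs, convex programs and noisy oracles.

We give an algorithm for every convex body that contains a known ball of inverse-polynomial radius and has a unique optimum with quadratic growth. The weight vector is assumed to be perturbed once by a Gaussian of inverse-polynomial size. The algorithm recovers the direction of the objective to accuracy $\varepsilon$ with $\mathrm{poly}(n)\cdot\widetilde O(\log(1/\varepsilon))$ comparisons, even if the growth constant is exponentially small. If that constant is inverse polynomial, the same bound holds under Bradley–Terry noise. For packing programs with values bounded away from zero, prices in $[0,1]^n$ and a fixed budget suffice. The budget may come within an inverse-polynomial margin of a threshold at which recovery is already impossible for fractional knapsack.

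## 1 Introduction

A seller can set prices, but she cannot set or see a buyer's other constraints, such as storage limits, production requirements or bounds on risk. She may not see the purchased bundle either, only which of two price lists led to the better outcome. We ask whether such comparisons still reveal the buyer's values.

Barat, Barman, Das and Midigeshi [1] introduced this comparison model for fractional knapsack. Given prices $p$, the buyer maximizes $v^\top x$ over $x\in[0,1]^n$ subject to $p^\top x\le B$. An oracle compares the scores $w^\top x$ of two such solutions, for an unknown positive vector $w$. For distinct values on a $\delta$-grid and a bounded capacity, they recover $v$ up to scale with $O(n\log(1/\delta)+B^2)$ queries. They also treat packing linear programs in which the algorithm controls every row, by setting all rows but one to zero. They leave general linear programs, convex programs and noisy oracles open.

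We study the program
$$\max\ v^\top x\quad\text{s.t.}\quad x\in K,\quad q^\top x\le b,$$
where the convex body $K$ is hidden and the algorithm controls only $(q,b)$. The method of [1] uses the greedy form of knapsack solutions and exact tests for ties. Here there is no greedy form, the other constraints cannot be removed, and noise prevents exact tests.

**Our Results.** We assume a known ball inside $K$, quadratic growth at the unconstrained optimum, and a small random perturbation of $w$, as in smoothed analysis [15]. The bounds depend polynomially on the parameter $N$ of Definition 1, which collects these quantities and the dimension.

We recover $v$ to accuracy $\varepsilon$ with $\mathrm{poly}(N)\cdot\widetilde O(\log(1/\varepsilon))$ comparisons (Theorem 1). The body may be a polytope with any number of facets, a spectrahedron, or any other convex set satisfying the assumptions. Objectives on a $\delta$-grid are recovered exactly, up to scale.

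For packing programs whose values are bounded away from zero, the algorithm runs with prices in $[0,1]^n$ and a fixed budget $B$ (Theorem 11). It requires $B\max_i v_i$ to be below the unconstrained optimal value by an inverse-polynomial margin. This threshold cannot be raised (Proposition 12).

The logarithmic dependence on $1/\varepsilon$ survives Bradley–Terry noise, at a polynomial cost in the inverse growth constant (Corollary 13). In contrast, noisy comparisons of the objective values themselves require $\Omega(1/(n\varepsilon^2))$ queries (Proposition 14). An evaluator whose weights differ slightly from the buyer's is therefore exponentially more informative than one who shares them.

Our polynomials are large. For noiseless knapsack, the algorithm of [1] is faster and needs no perturbation of $w$.

**Our Techniques.** Mixing a constraint with the supporting inequality of the objective at the optimum does not change the optimal solution. We turn this invariance into a potential function. For a direction $q$, the potential measures, on a logarithmic scale, how shallow a cut in that direction can be while still displacing the optimum noticeably. One comparison gives an unbiased estimate of it. By concavity of the optimal value, the potential increases along every segment leading to $v$, although it may be discontinuous. Ascending it finds $v$ to inverse-polynomial accuracy.

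Near $v$, the solution depends essentially on the *direction* of $v-q$. Scores therefore keep varying by a non-negligible amount however close $q$ is to $v$. Euler's identity for homogeneous functions gives linear equations for $v$, whose coefficients are Gaussian moments of the oracle's answers. We show that for most $w$ these equations are well conditioned in all directions at once. Solving them halves the error at a cost independent of the current error.

**Additional Related Work.** Revealed-preference algorithms [2, 3] and online inverse optimization [5] observe entire solutions. So do Jabbari et al. [4], who treat linear programs in which either the objective or the constraints are hidden. In optimization and utility learning from comparisons [6, 7, 8], the algorithm chooses the points being compared, and they are ranked by the function of interest. In our setting the points are hidden, and a different unknown function ranks them.

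We adapt several known tools. Our ascent routine follows the idea of Lee and Valiant [9] that Gaussian averages can exploit monotonicity along rays without continuity. Its updates are natural-gradient steps [10] on a Gaussian variational objective [11]. Stretching the sampling distribution in unresolved directions appears in [12], and randomly shifted rounding in [13]. Lemma 9 is a quantitative relative of classical arguments about spaces of singular matrices [14].

## 2 Notation and Preliminaries

Let $n\ge2$. Norms of vectors and tensors are Euclidean. A *constraint* $(q,b)$ is an inequality $q^\top x\le b$ satisfied by some point of $K$; the vacuous constraint is allowed. We write $x^*(q,b)$ for a maximizer of $v^\top x$ over the points of $K$ that satisfy it. Ties are broken by an unknown rule that depends only on the set of optimal solutions, such as a lexicographic rule. We assume that $x^*$ is measurable.

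The *score* of $x$ is $w^\top x$. A query consists of two constraints. Let $\Delta$ be the score of the first solution minus that of the second. An *$\eta$-coarse oracle* returns $\mathrm{sign}(\Delta)$ if $|\Delta|>\eta$. Otherwise it returns either $\mathrm{sign}(\Delta)$ or $0$, independently across queries, with probabilities given by an unknown measurable function of $\Delta$. The oracle of [1] is the case $\eta=0$.

**Definition 1** (Convex Program using Comparison Oracle, CPCO). An instance consists of an unknown compact convex set $K\subseteq[0,1]^n$, an unknown unit vector $v$, and an unknown $w_0\in[-1,1]^n$. The following hold for a known point $c$ and known $r,\mu,\sigma\in(0,1]$.

1. $K$ contains the ball with center $c$ and radius $r$.
2. Some $x^\circ\in K$ satisfies $v^\top(x^\circ-x)\ge\mu\|x-x^\circ\|^2$ for all $x\in K$.
3. The hidden weight vector $w\sim\mathcal N(w_0,\sigma^2I)$ is drawn once, after the rest of the instance is fixed.

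Given $\varepsilon,\gamma\in(0,1/2)$, the task is to output a unit vector within $\varepsilon$ of $v$ with probability at least $1-\gamma$. The probability includes the draw of $w$. We put
$$N=\max\{n,\ 1/r,\ 1/\sigma,\ 1/\gamma,\ \log(1/\mu)\}.$$

*Remark 1.* For every $K$, condition 2 holds with some $\mu>0$ for almost every $v$. This follows from Alexandrov's theorem on second derivatives, applied to the support function of $K$. For a polytope it suffices to check the condition at the vertices. Hence $\log(1/\mu)$ is polynomial in the encoding length for every rational linear program with a unique optimum.

We use the real-number model of computation. The letter $P$ denotes a bound $N^{O(1)}$ that may change from line to line. Within a lemma, $P$ does not depend on accuracy parameters that are yet to be fixed. Choosing $\alpha\ll\beta$ means setting $\alpha=(\beta/N)^C$ for a sufficiently large absolute constant $C$. For $\eta$, the same notation is an upper bound.

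Except with probability $\gamma/20$ we have $\|w\|\le P$. We charge this failure once and use the bound throughout. For every fixed $u\ne0$,
$$\Pr\big[|w^\top u|\le t\big]\le \frac{t}{\sigma\|u\|}.\tag{1}$$

## 3 Convex Programs using Comparison Oracle

**Theorem 1.** *There is an absolute constant $C$ such that, with any $\eta$-coarse oracle satisfying $\eta\le(\mu/N)^C$, the CPCO problem can be solved using $N^{C}\cdot\widetilde O(\log(1/\varepsilon))$ queries and time polynomial in $N$ and $\log(1/\varepsilon)$.*

Here $\widetilde O$ hides powers of $\log\log(1/\varepsilon)$. Note that the permitted coarseness does not depend on $\varepsilon$. The algorithm has three phases.

- The first phase (Section 3.1) finds a point of $K$ close to $x^\circ$.
- The second phase (Section 3.2) finds $v$ to inverse-polynomial accuracy.
- The third phase chooses suitable sampling distributions (Section 3.3) and uses them to halve the error repeatedly (Section 3.4).

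### 3.1 Locating the Unconstrained Optimum

**Lemma 2.** *Let $0<\rho\le r/2$ and $\eta\ll\rho$. There is a point $a\in K$ with $\|a-x^\circ\|\le\rho$, depending on the algorithm's coins but not on $w$, that is found with probability at least $1-\gamma/10$ using $O(n\log(N/\rho))$ queries.*

*Proof.* Take a grid on the real line with spacing $s\ll\rho$ and a uniformly random offset. Except with probability $2ns$, every coordinate of $x^\circ$ is at distance at least $s^2$ from the grid.

For a grid value $b\ge c_i$, compare the constraint $x_i\le b$ with the vacuous constraint. If $x^\circ_i\le b$, both solutions equal $x^\circ$ and the answer is $0$. Otherwise the solutions are at least $s^2$ apart. By (1), their scores then differ by more than $\eta$, except with probability $\eta/(\sigma s^2)$. The constraints $x_i\ge b$ with $b\le c_i$ behave in the same way.

Take a union bound over the $O(n/s)$ relevant constraints. Binary search then finds $\max\{x_i^\circ,c_i\}$ rounded up and $\min\{x_i^\circ,c_i\}$ rounded down. These determine a point $\hat x$, independent of $w$, with $\|\hat x-x^\circ\|\le s\sqrt n$.

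Put $\kappa=s\sqrt n/r$ and $a=(1-\kappa)\hat x+\kappa c$. This is a convex combination of $x^\circ$ and a point of the known ball, so $a\in K$. Also $\|a-x^\circ\|\le Ps\le\rho$. ∎

We apply the lemma with $\rho\ll\mu$, and analyze the remaining phases as if they were given this $w$-independent point $a$.

Translate coordinates so that $c=0$. Then $\|x\|\le\sqrt n$ on $K$, and $v^\top a\ge r-\rho\ge r/2$. Define
$$\mathcal A=\{q:q^\top a=1\},\qquad \bar v=\frac{v}{v^\top a}\in\mathcal A,\qquad V(q,b)=\bar v^\top x^*(q,b).$$
We have $1/\sqrt n\le\|\bar v\|\le2/r$, and it suffices to approximate $\bar v$.

### 3.2 Recovering the Objective Coarsely

**Lemma 3.** *For $s\in[0,1)$, the constraints $(q,b)$ and $(1-s)(q,b)+s(\bar v,V(q,b))$ have the same solution.*

*Proof.* Write $V=V(q,b)$. The second constraint reads
$$(1-s)(q^\top x-b)+s(\bar v^\top x-V)\le0.$$
A point of $K$ with value above $V$ makes the first term positive and the second nonnegative, so it is infeasible. A point with value exactly $V$ satisfies one constraint if and only if it satisfies the other. Thus the optimal sets coincide. ∎

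A *search region* is a known compact convex set $Q\subseteq\mathcal A$ that contains $\bar v$, contains a known ball of $\mathcal A$ of radius $1/P$, and has $\|q\|\le P$ throughout. For Theorem 1 we use $Q=\{q\in\mathcal A:\|q\|\le4/r\}$. Let $\mathcal N_0$ be an isotropic Gaussian on $\mathcal A$, centered in $Q$, with standard deviation $1/P$ and $\mathcal N_0(Q)\ge1/2$.

**The reference.** Draw $q$ from $\mathcal N_0$ conditioned on $Q$, and draw $u$ uniformly from $[1,2]$. Fix $(q,1-e^{-u})$ as the reference constraint, and call its solution $x_{\rm ref}$.

Since $q^\top(a-x_{\rm ref})\ge e^{-2}$, we have $\|x_{\rm ref}-x^\circ\|\ge1/P$. By (1), the scores of $x_{\rm ref}$ and $x^\circ$ differ by at least $1/P$, except with probability $\gamma/20$. One query tells us which is larger. Negating all answers in this phase if necessary, we assume that $x_{\rm ref}$ has the smaller score.

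Let $G(x)$ be the probability that the oracle does *not* rank $x$ strictly above $x_{\rm ref}$. Then $G(x)=1$ if the score of $x$ is at most that of $x_{\rm ref}$. Moreover $G(x)=0$ if $\|x-x^\circ\|\le t$, for some known $t=1/P$.

If $G(x)>0$, the growth condition gives $v^\top(a-x)\ge\mu t^2-\rho\ge\mu t^2/2$. Hence there is a known $\ell$ with $2\le\ell\le P$ such that
$$G(x)>0\quad\Longrightarrow\quad1-\bar v^\top x\ge e^{-\ell}.\tag{2}$$

**The potential.** Put $f(q)=0$ for $q\in\mathcal A\setminus Q$. For $q\in Q$, put
$$f(q)=\frac1{\ell^2}\int_0^\infty u\,G\big(x^*(q,1-e^{-u})\big)\,du.$$
The point $(1-e^{-u})a$ is feasible for this constraint. So by (2) the integrand vanishes for $u>\ell$. Thus one query with $u$ uniform in $[0,\ell]$ gives an unbiased estimate of $f(q)$ with values in $[0,1]$.

**Lemma 4.** *For all $q\in\mathcal A$ and $s\in(0,1)$,*
$$f\big((1-s)q+s\bar v\big)\ge\Big(1+\frac{s\,V(q,0)}{\ell}\Big)f(q).$$
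*For $q\in Q$, we also have $V(q,0)\ge\|q-\bar v\|/P$.*

*Proof.* We may assume $q\in Q$, so that $q_s=(1-s)q+s\bar v$ is in $Q$.

For $y\in[0,1]$ let $L(y)=1-V(q,1-y)$. This function is convex, and $L(0)\le0$ because $a\in K$. Therefore $L(y)/y$ is nondecreasing, and it is at most $L(1)=1-V(q,0)$.

The set $J=\{u\ge0:L(e^{-u})>0\}$ is an interval. By (2), the integrand of $f(q)$ vanishes outside $J$. On $J$ define
$$\psi(u)=-\ln\big(1-s+s\,e^{u}L(e^{-u})\big).$$
Then $\psi$ is nondecreasing and $\psi\ge sV(q,0)\ge0$. Lemma 3 gives
$$x^*\big(q_s,\,1-e^{-u-\psi(u)}\big)=x^*\big(q,\,1-e^{-u}\big).$$
The map $u\mapsto u+\psi(u)$ is increasing and does not decrease lengths. Substituting it in the integral for $f(q_s)$ yields
$$\ell^2f(q_s)\ge\int_J\big(u+\psi(u)\big)\,G\big(x^*(q,1-e^{-u})\big)\,du.$$
The first claim follows because $u\le\ell$ wherever the integrand is positive.

For the second claim, maximize over the known ball alone. This gives
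$$V(q,0)\ge r\|\bar v\|\,\mathrm{dist}(v,\mathbb R_{\ge0}\,q)\ge\frac{r}{2\sqrt n}\Big\|v-\frac q{\|q\|}\Big\|.$$
Rescaling the two unit vectors to $\mathcal A$ multiplies their distance by at most $P$. ∎

The following optimization tool is proved in Appendix A.

**Lemma 5.** *Let $f:\mathbb R^d\to[0,1]$ and $g\ge0$ be measurable. Suppose that some $z^*$ with $\|z^*\|\le D$ satisfies $f((1-s)z+sz^*)\ge f(z)+s\,g(z)$ for all $z$ and all $s\in(0,1)$. Let $\beta\in(0,1)$. From $\mathrm{poly}(d,D,1/\beta)$ independent, unbiased, $[0,1]$-valued evaluations of $f$, one can find, with probability at least $1-\beta$, a Gaussian $\mathcal N$ such that*
$$\mathbb E_{\mathcal N}f\ge\mathbb E_{\mathcal N(0,I)}f\qquad\text{and}\qquad\mathbb E_{\mathcal N}\,g\le\beta.$$

**Corollary 6.** *For every $\varepsilon_0\in(0,1)$, one can find $\hat v\in\mathcal A$ with $\|\hat v-\bar v\|\le\varepsilon_0$, with probability at least $1-\gamma/5$, using $\mathrm{poly}(N/\varepsilon_0)$ queries.*

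*Proof.* Consider an independent copy of the reference. Except with probability $\gamma/20$ over the reference, the copy scores at most as much with probability at least $\gamma/40$, and at least as much with probability at least $\gamma/40$. So, whether or not the answers were negated,
$$\mathbb E_{\mathcal N_0}f\ge\alpha:=\gamma/(80\ell^2).$$

Apply Lemma 5 in coordinates in which $\mathcal N_0$ is standard, with $g(q)=V(q,0)f(q)/\ell$ and $\beta\ll\varepsilon_0$. Draw $q\sim\mathcal N$ and accept it with probability equal to a fresh estimate of $f(q)$. Each trial succeeds with probability at least $\alpha$, so $P$ trials suffice.

The accepted point satisfies $\mathbb E\,V(q,0)\le\ell\beta/\alpha$. Markov's inequality and the second claim of Lemma 4 finish the proof. ∎

### 3.3 Choosing the Sampling Distributions

Let $Z=a^\perp$, with dimension $d=n-1$, orthonormal basis $e_1,\dots,e_d$, and orthogonal projection $\Pi$. The *slice* at level $t$ is $K_t=\{x\in K:\bar v^\top x=t\}$. For $z\in Z$ put
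$$h_t(z)=\max_{x\in K_t}z^\top x,$$
and let $X(z,t)$ be the maximizer chosen by the tie-breaking rule. Note that $X(\lambda z,t)=X(z,t)$ for all $\lambda>0$.

Let $t_0=r/(4\sqrt n)$. The function $h_t$ is convex, positively homogeneous and $\sqrt n$-Lipschitz. For fixed $z$, it is concave in $t$ on $[-4t_0,4t_0]$ and bounded by $\sqrt n\|z\|$ in absolute value. Hence
$$|h_t(z)-h_{t'}(z)|\le P\|z\|\,|t-t'|\qquad\text{for }|t|,|t'|\le2t_0.\tag{3}$$
A point $x\in K_t$ equals $\Pi x+(t-\bar v^\top\Pi x)a$. So (3) shows that these slices are $P$-Lipschitz in $t$ in Hausdorff distance. The known ball also gives
$$h_0(u)+h_0(-u)\ge1/P\qquad\text{for every unit }u\in Z.\tag{4}$$

For $\|z\|\le1/P$ and $|b|\le t_0$, we claim that
$$x^*(\bar v-z,\,b)=X(z,t),\qquad\text{where }t\in[-2t_0,2t_0]\text{ solves }t-h_t(z)=b.\tag{5}$$
Indeed, level $t$ contains a feasible point exactly when $t-h_t(z)\le b$. The left side is convex in $t$, and by (3) it is strictly increasing on $[-2t_0,2t_0]$. So the stated $t$ is the highest feasible level. Its feasible points are precisely the maximizers of $z^\top x$ on $K_t$.

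We next show that comparisons can evaluate $h_0$ once the objective is known well enough.

**Lemma 7.** *Fix a unit vector $z_0\in Z$ and $\beta\in(0,1)$, and let $\eta\ll\beta$. Given $\bar v$, one can estimate $h_0(z_0)$ within $\beta$ using $\mathrm{poly}(N/\beta)$ queries, with failure probability at most $\beta$. Using $\hat v\in\mathcal A$ in place of $\bar v$ changes the law of the output by at most $\mathrm{poly}(N/\beta)\,\|\hat v-\bar v\|$ in total variation, for every $w$.*

*Proof.* Choose $\lambda\ll\tau\ll\omega\ll\beta$. Draw $z$ uniformly from the cube $z_0+[-\omega,\omega]^d$. We use the three levels $0,\omega,2\omega$. For one such level $t$, its *cluster* is the set of points $X(\tilde z,\tilde t)$ with $\|\tilde z-z\|_\infty\le\tau$ and $|\tilde t-t|\le\tau$.

*The clusters are small.* Every point of the cluster lies within $P\tau$ of the set
$$S=\{x\in K_t:z^\top x\ge h_t(z)-P\tau\}.$$
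For $x,x'\in S$ and $s>0$,
$$h_t(z+se_i)+h_t(z-se_i)-2h_t(z)\ge s\,e_i^\top(x-x')-2P\tau.$$
The left side is nonnegative. Its integral over a line parallel to $e_i$ is at most $2\sqrt n\,s^2$, since $h_t$ is convex and $\sqrt n$-Lipschitz. Taking $s=\sqrt\tau$ gives $\mathbb E\,\mathrm{diam}\,S\le P\sqrt\tau/\omega$. Thus all three clusters have diameter at most $\tau^{1/4}$, except with probability $P\tau^{1/4}/\omega$.

*The clusters have different scores.* The three points $X(z,t)$ do not depend on $w$, and they are at least $\omega/P$ apart. By (1), their scores differ by at least $\omega^2$, except with probability $P\omega$.

From now on, $\tilde z$ denotes a fresh uniform point of $z+[-\tau,\tau]^d$. By (5), the constraint $(\bar v-\lambda\tilde z,t)$ has its solution in the cluster of $t$. Three queries therefore sort the clusters by score. Let $t_-$ and $t_+$ be the levels with the lowest and highest scores, and fix a constraint from the middle cluster as a reference.

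Let $H(x)$ be the probability that $x$ is ranked strictly above this reference. Then $H=0$ on the cluster of $t_-$, and $H=1$ on the cluster of $t_+$.

*The estimate.* For $\lambda'\in\{\lambda,2\lambda\}$, consider the oriented integral
$$I(\lambda')=\mathbb E_{\tilde z}\int_{t_-}^{t_+}H\big(x^*(\bar v-\lambda'\tilde z,\,b)\big)\,db.$$
Substitute $b=t-\lambda'h_t(\tilde z)$. The Jacobian is $1\pm P\lambda$. Each endpoint moves by $\lambda'(h_0(z_0)\pm P\omega)$, so the solutions along the move remain in its cluster. Only the move at $t_+$ contributes, and we get
$$I(\lambda')=\mathbb E_{\tilde z}\int_{t_-}^{t_+}H(X(\tilde z,t))\,dt+\lambda'h_0(z_0)\pm P\lambda\omega.$$
Hence $(I(2\lambda)-I(\lambda))/\lambda=h_0(z_0)\pm P\omega$. Sampling estimates both integrals within $\lambda\omega$.

Finally, each newly drawn constraint has its normal uniform on a cube of side at least $2\lambda\tau$. Replacing $\bar v$ by $\hat v$ changes its law by at most $P\|\hat v-\bar v\|/(\lambda\tau)$. Summing over the draws proves the last claim. ∎

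Let $\xi$ denote a standard Gaussian in $Z$. For a convex Lipschitz function $h$ and a positive definite matrix $A$, let $M(h,A)$ be the Hessian at $0$ of $m\mapsto\mathbb E\,h(m+A\xi)$. Thus
$$M(h,A)=A^{-1}\,\mathbb E\big[h(A\xi)(\xi\xi^\top-I)\big]\,A^{-1}\succeq0.$$

The matrix $M(h_0,I)$ can have exponentially small eigenvalues, because random directions may almost never expose a protruding part of the slice. We therefore need several Gaussians. They must also be independent of $w$, so that the randomness of $w$ remains available in Lemma 9.

**Lemma 8.** *There is a list $A_1,\dots,A_k$, depending on the algorithm's coins but not on $w$, with the following property. If $\|\hat v-\bar v\|\le\varepsilon_0\ll1$, then with probability at least $1-\gamma/10$ the list is found using $P$ queries and satisfies*
$$k\le P,\qquad I\preceq A_j\preceq P\,I,\qquad\sum_jM(h_0,A_j)\succeq I/P.$$

*Proof.* First suppose that we can evaluate $h_0$. For a unit vector $u$, put $A_u=I+(\Gamma-1)uu^\top$. Then $h_0(A_u\xi)$ is within $\sqrt n\|\xi\|$ of $\Gamma h_0((u^\top\xi)u)$. Consequently
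$$u^\top M(h_0,A_u)u\ge\Gamma^{-2}\Big(\Gamma\,\frac{h_0(u)+h_0(-u)}{\sqrt{2\pi}}-2n\Big).$$
By (4), a choice $\Gamma=P$ makes this at least $6\kappa$ for all $u$, where $\kappa=1/P$.

Start with the empty list, and let $S$ be the sum of the matrices $M(h_0,A_j)$ so far. Estimate $S$ within $\kappa/2$ in operator norm by sampling. If the estimate has a unit eigenvector $u$ with eigenvalue below $3\kappa/2$, append $A_u$ and repeat. Otherwise stop, in which case $S\succeq\kappa I$.

When we append $A_u$, we have $u^\top(\kappa I+S)u\le3\kappa$, and this quantity grows by at least $6\kappa$. So $\det(\kappa I+S)$ at least triples. Each summand has norm at most $P$, so $3^k\le(1+kP)^d$ and $k\le P$.

This procedure uses $P$ values of $h_0$ at unit vectors and tolerates an error $s\ll1$ in each. Define the *ideal run* by rounding each exact value to a grid of spacing $s$ with a fresh random offset. Its evaluation points and its output do not depend on $w$.

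The actual run rounds the estimates of Lemma 7 instead, with $\beta\ll s$. When $\bar v$ is used, the two rounded values at a point of the ideal run differ with probability at most $\beta+2\beta/s$. A union bound, followed by the last claim of Lemma 7, shows that the two runs agree with the required probability. ∎

Choose $t_1\ll1$, and let $h$ be the average of $h_t$ over $t\in[-t_1,t_1]$. By (3),
$$\sum_jM(h,A_j)\succeq I/P.\tag{6}$$

### 3.4 Halving the Error

Let $F$ be a locally bounded measurable function on $Z$, positively homogeneous of degree $p\in\{0,1\}$. Put $\Psi(m)=\mathbb E\,F(m+A\xi)$ and $\Delta_A=\sum_{i,i'}(A^2)_{ii'}\partial_i\partial_{i'}$. Differentiating the identity $\mathbb E\,F(sm+sA\xi)=s^p\Psi(m)$ at $s=1$ gives $\Delta_A\Psi+m^\top\nabla\Psi=p\Psi$. Two more derivatives give
$$\nabla^3\Psi(m)[m]=(p-2)\nabla^2\Psi(m)-\Delta_A\nabla^2\Psi(m).\tag{7}$$
Square brackets denote contraction of a symmetric tensor with vectors.

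Define
$$\Phi_j(m)=\mathbb E\,h(m+A_j\xi),\qquad T_j=\nabla^4\Phi_j(0),\qquad T=(T_1,\dots,T_k).$$
Contractions of $T$ act on each $T_j$, and norms run over all entries. On the slice $K_t$, the score equals $w'^\top x+(w^\top a)t$, where
$$w'=\Pi\big(w-(w^\top a)\bar v\big).$$
Given $w^\top a$, the vector $w'$ is Gaussian in $Z$ with covariance $\sigma^2I$.

**Lemma 9.** *Assume (6). There is $\zeta=1/P$ such that, with probability at least $1-\gamma/10$ over $w$, every $u\in Z$ satisfies $\|T[w',u]\|\ge\zeta\|u\|$.*

*Proof.* Equation (7) with $p=1$ and $m=0$ gives
$$\sum_j\big\langle T_j[u,u],A_j^2\big\rangle=-\sum_ju^\top M(h,A_j)u.$$
By (6), there is $\chi=1/P$ such that every unit $u$ has an index $i$ with $\|T[u,u,e_i]\|\ge\chi$.

Put $\vartheta=\gamma\sigma/(10d^2)$ and $\zeta=\chi\vartheta/(4d)$. Let $\mathcal B_i$ be the set of $y\in Z$ having a unit *witness* $u$ with
$$\|T[y,u]\|\le\zeta\qquad\text{and}\qquad\|T[u,u,e_i]\|\ge\chi.$$
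If the conclusion fails, then $w'$ lies in some $\mathcal B_i$.

We claim that a line parallel to $e_i$ cannot contain $d+1$ points of $\mathcal B_i$ at pairwise distances at least $\vartheta$. Suppose that $y_l=y+s_le_i$, for $l=0,\dots,d$, are such points, with witnesses $u_l$. The witnesses are linearly dependent. After relabeling, $u_0=\sum_{l\ge1}c_lu_l$ with all $|c_l|\le1$.

By symmetry of $T$,
$$(s_l-s_0)\,T[u_0,u_l,e_i]=T[y_l,u_l,u_0]-T[y_0,u_0,u_l].$$
The right side has norm at most $2\zeta$. Dividing by $s_l-s_0$ and summing with coefficients $c_l$ gives $\|T[u_0,u_0,e_i]\|\le2d\zeta/\vartheta<\chi$. This contradiction proves the claim.

So $\mathcal B_i$ meets each such line in a set of length at most $2d\vartheta$. Its Gaussian probability is at most $d\vartheta/\sigma$. Summing over $i$ proves the lemma. ∎

**Lemma 10.** *Assume the conclusions of Lemmas 8 and 9, and let $\eta\ll1$ and $\gamma'\in(0,1/2)$. Given $\varepsilon'$ and $\hat v\in\mathcal A$ with $\|\hat v-\bar v\|\le\varepsilon'$, one can find a point of $\mathcal A$ within $\varepsilon'/2$ of $\bar v$ using $P\log^2(1/\gamma')$ queries. The failure probability is at most $\gamma'+P\varepsilon'\log^2(1/\gamma')$.*

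*Proof.* Choose $\zeta_2\ll\zeta_1\ll\zeta$. Put $\lambda=\varepsilon'/\zeta_1$ and $m=(\bar v-\hat v)/\lambda$. Then $\|m\|\le\zeta_1$, and we must estimate $m$ within $\zeta_1/2$.

*Samples.* A *sample of type $j$* is the constraint $(\hat v-\lambda A_j\xi,\,b)$, with $b$ uniform in $[-t_1,t_1]$. We abort if $\|\lambda A_j\xi\|$ exceeds a fixed bound $1/P$. The normal of the constraint is $\bar v-z$, where $z=\lambda(m+A_j\xi)$.

By (3) and (5), the level of its solution is within $P\|z\|$ of $b$, and has derivative $1\pm P\|z\|$ in $b$. Given $z$, the level is therefore within $P\|z\|$ in total variation of the uniform law on $[-t_1,t_1]$. At a cost of $P\lambda$ in probability per sample, we may assume that there is no abort and that the solution is
$$X(m+A_j\xi,\,t),\qquad t\text{ uniform in }[-t_1,t_1]\text{ and independent of }\xi.$$
This accounts for the second term of the failure probability.

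*Equations.* For each $j$, fix $R=O(\zeta_1^{-2}\log(k/\gamma'))$ samples of type $j$ as references. Let $G_{j,i}(z)$ be the probability, over $t$ and the oracle, that $X(z,t)$ is ranked strictly above the $i$-th of them. This function is homogeneous of degree $0$. Its Gaussian average $\Psi_{j,i}$, taken with the matrix $A_j$, satisfies (7) with $p=0$.

Every derivative of $\Psi_{j,i}$ at the true $m$ is the expectation of an observed indicator times a known polynomial in $\xi$. Using medians of means, estimate all coefficients and right-hand sides of (7) within $\zeta_2$.

By linear programming, find $\hat m\in[-1,1]^d$ satisfying every estimated scalar equation within $2(d+1)\zeta_2$. The true $m$ is feasible. It follows that
$$\big\|\nabla^3\Psi_{j,i}(m)[\hat m-m]\big\|\le P\zeta_2\qquad\text{for all }j,i.\tag{8}$$

*The equations determine $m$.* Fix $j$. For the analysis, order its references by score, $s_1\le\dots\le s_R$. By uniform convergence of the empirical distribution function, with failure probability at most $\gamma'/(2k)$, every interval containing no $s_i$ has probability at most $\zeta_1$ under the score of a type $j$ sample.

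Define the staircase function
$$Y(x)=s_1+\sum_{i<R}(s_{i+1}-s_i)\Pr[x\text{ is ranked strictly above reference }i].$$
Suppose the score of $x$ lies in $[s_1,s_R]$. Then $Y(x)$ is at least $w^\top x-\eta$, and at most the smallest $s_i\ge w^\top x$. The gaps between references have total length at most $P$, and each has probability at most $\zeta_1$, as do the two tails. For a type $j$ sample, this gives
$$\mathbb E\,\big(Y(X)-w^\top X\big)^2\le P(\eta+\zeta_1).$$

For almost every $z$, the average of $w^\top X(z,t)$ over $t$ is $w'^\top\nabla h(z)$. The Gaussian average of this function has third derivative $\nabla^4\Phi_j(m)[w']$. Also, $\|\nabla^4\Phi_j(m)-T_j\|\le P\|m\|$. By Cauchy–Schwarz,
$$\Big\|\sum_{i<R}(s_{i+1}-s_i)\nabla^3\Psi_{j,i}(m)-T_j[w']\Big\|\le P\sqrt{\eta+\zeta_1}.$$

The weights $s_{i+1}-s_i$ are nonnegative and sum to at most $P$. Combining this with (8) and Lemma 9 gives
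$$\zeta\|\hat m-m\|\le\|T[w',\hat m-m]\|\le P\zeta_2+P\sqrt{\eta+\zeta_1}\,\|\hat m-m\|.$$
The last coefficient is at most $\zeta/2$. Hence $\|\hat m-m\|\le2P\zeta_2/\zeta\le\zeta_1/2$, and we output $\hat v+\lambda\hat m$. ∎

### 3.5 Proof of Theorem 1

The algorithm is as follows.

1. Find $a$ by Lemma 2, with $\rho\ll\mu$.
2. Find $\hat v$ by Corollary 6. Here $\varepsilon_0\ll1$ is chosen after all the parameters of Lemmas 8–10, none of which depends on it.
3. Find $A_1,\dots,A_k$ by Lemma 8.
4. For $i=1,\dots,\lceil\log_2(2\sqrt n/\varepsilon)\rceil$, apply Lemma 10 with $\varepsilon'=2^{1-i}\varepsilon_0$ and $\gamma'=\gamma/(20i^2)$.
5. Return the final estimate, scaled to unit length.

Since $\|\bar v\|\ge1/\sqrt n$, a successful run returns a vector within $\varepsilon$ of $v$. The failure probabilities in step 4 sum to at most $\gamma/10+P\varepsilon_0\le\gamma/5$. Those of the bound on $\|w\|$, Lemma 2, Corollary 6, Lemma 8 and Lemma 9 sum to at most $11\gamma/20$.

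Steps 1–3 use $P$ queries, and round $i$ of step 4 uses $P\log^2(i+1)$ queries. All requirements on $\eta$ follow from $\eta\ll\mu$. Each step runs in polynomial time. ∎

*Remark 2.* Suppose that $v$ is proportional to a vector in $(\delta\mathbb Z\cap[-1,1])^n$. Take $\varepsilon=\delta^2/(10\sqrt n)$, and divide the output by its coordinate of largest absolute value. Each ratio is then known to within less than $\delta^2/2$, and has denominator at most $1/\delta$. Continued fractions recover it exactly, as in [1].

## 4 Packing Programs with Bounded Prices

We now restrict the queries as in [1]. The budget $B>0$ is fixed and known, and every constraint must have the form $p^\top x\le B$ with $p\in[0,1]^n$. We return to the original coordinates.

**Theorem 11.** *Replace condition 1 of Definition 1 by $[0,r]^n\subseteq K$. Suppose that, for a known $\theta\in(0,1)$,*
$$\min_iv_i\ge\theta\qquad\text{and}\qquad B\max_iv_i\le(1-\theta)\,v^\top x^\circ.$$
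*Then Theorem 1 holds using only price vectors in $[0,1]^n$, with $N$ replaced by $\max\{N,1/\theta\}$.*

*Proof.* Since $K$ contains $[0,r]^n$,
$$\mathbf 1^\top x^\circ\ge\frac{v^\top x^\circ}{\max_iv_i}\ge\max\Big\{r,\frac{B}{1-\theta}\Big\}.$$

*First phase.* Let $u_0=\mathbf 1$, and let $u_i$ be $\mathbf 1$ with its $i$-th entry lowered to $1-\theta$. All these vectors satisfy $u_i^\top x^\circ\ge B$. For $b\ge B$, the constraint $u_i^\top x\le b$ is the price vector $Bu_i/b$. The zero price vector is the vacuous constraint.

The search of Lemma 2 therefore finds rounded values of each $u_i^\top x^\circ$. These approximate $x_i^\circ=(u_0-u_i)^\top x^\circ/\theta$. Using the ball of radius $r/(2n)$ around $c_0=\frac r{2n}\mathbf 1$, we obtain $a\in K$ as before.

*A new center.* Put $c=(1-\theta/4)a+(\theta/4)c_0$. This point does not depend on $w$, and $K$ contains the ball of radius $\theta r/(8n)$ around it. We use this ball in the remaining phases, with $\rho$ chosen accordingly.

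For both $q=v$ and $q=\mathbf 1$, we have $q^\top c\ge(1-\theta/3)q^\top x^\circ\ge r/2$. Hence
$$B\max_iq_i\le(1-\theta/2)\,q^\top c.\tag{9}$$
So the convex cone $\mathcal C=\{q\ge0:B\max_iq_i\le q^\top c\}$ contains balls of radius $1/P$ around $v$ and $\mathbf 1$. Moreover,
$$\mathbf 1^\top(a-c)=(\theta/4)\,\mathbf 1^\top(a-c_0)\ge1/P.$$
Thus $Q=\{q\in\mathcal C:q^\top(a-c)=1,\ \|q\|\le P\}$ is a search region, with its known ball centered at a multiple of $\mathbf 1$.

*Remaining phases.* The second phase uses constraints $q^\top(x-c)\le b$ with $q\in Q$ and $b\ge0$. Each is the price vector $Bq/(q^\top c+b)\in[0,1]^n$.

In the third phase, the parameters can be chosen so that all pairs $(q,b)$ lie within any prescribed inverse-polynomial distance of $(\bar v,0)$. These are valid prices by (9) and the lower bound on $\min_iv_i$. ∎

For fractional knapsack, one can take $r=1$ and $\mu=\theta$. The capacity bound of [1] implies our budget condition whenever $\theta\le1/n$. The budget threshold is sharp because of items that are bought at every price, an obstacle also noted in [1, 2].

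**Proposition 12.** *Let $K=[0,1]^n$ and $v>0$. If $B\max_iv_i\ge v^\top x^\circ$, then increasing the largest value changes no solution at any price vector in $[0,1]^n$.*

*Proof.* Let $v_1$ be the largest value. If $p_1=0$, every optimal solution has $x_1=1$. Otherwise, each item whose value-to-price ratio is at least that of item 1 has $p_i\le v_i/v_1$. These items cost at most $\sum_iv_i/v_1\le B$ in total, so again every optimal solution has $x_1=1$.

The same holds after $v_1$ is increased. Once $x_1=1$ is fixed, the remaining program does not involve $v_1$. ∎

## 5 Noisy Comparison Oracles

The *Bradley–Terry oracle* answers $+1$ with probability $1/(1+e^{-\Delta})$ and $-1$ otherwise, independently across queries.

**Corollary 13.** *Under the assumptions on the instance in Theorem 1 or Theorem 11, recovery is possible with $(N/\mu)^{O(1)}\cdot\widetilde O(\log(1/\varepsilon))$ queries to the Bradley–Terry oracle.*

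*Proof.* Run the algorithm with failure probability $\gamma/2$. Let $M$ be its query bound, and choose $\eta\ll\mu$.

Repeat each query $O(\eta^{-2}\log(M/\gamma))$ times. Return the sign of the average if its absolute value exceeds $\eta/8$, and return $0$ otherwise. Each answer has mean $\tanh(\Delta/2)$. By Hoeffding's inequality, the returned answer is within $\gamma/(2M)$ in total variation of that of an $\eta$-coarse oracle. A union bound completes the proof. ∎

The perturbation of $w$ cannot be dropped from this corollary.

**Proposition 14.** *If $w=v$, then for sufficiently small $\varepsilon$, recovery with probability $2/3$ requires $\Omega(1/(n\varepsilon^2))$ Bradley–Terry queries, even for $K=[0,1]^n$.*

*Proof.* Take two unit objectives near $\mathbf 1/\sqrt n$ at distance $3\varepsilon$. Under any constraint, their optimal values differ by at most $3\varepsilon\sqrt n$. So the two laws of any answer have Kullback–Leibler divergence $O(n\varepsilon^2)$. Recovery distinguishes the two objectives. The bound follows from the chain rule and Pinsker's inequality. ∎

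## 6 Conclusion and Future Work

Under the conditions of Definition 1, comparisons of optimal solutions reveal a linear objective even when the feasible region and the evaluator are both hidden. Control over one constraint suffices, and noise does not prevent geometric convergence.

The optimal dependence on $n$ remains open. We also do not know whether the dependence on $1/r$ and $1/\sigma$ can be made logarithmic for an exact oracle, or which nonlinear objectives can be recovered when the weights are unknown.

## Appendix A. Proof of Lemma 5

Put $\tau=\beta/(D^2+2d+1)$ and $\nu=\tau^2/100$. For $m\in\mathbb R^d$ and invertible $A$, define
$$J(m,A)=\mathbb E f(m+A\xi)-\tau\Big(\frac{\|m\|^2+\|A\|_F^2-d}{2}-\ln|\det A|\Big).$$
The bracket is the Kullback–Leibler divergence of $\mathcal N(m,AA^\top)$ from $\mathcal N(0,I)$. Hence $J\le\mathbb Ef\le1$.

We start at $(0,I)$ and only increase $J$, which gives the required lower bound on $\mathbb E f$. It also keeps the bracket at most $1/\tau$. Applying $\ln x\le x^2/4$ to the singular values of $A$, we get $\tau(\|m\|^2+\|A\|_F^2)\le6$ throughout.

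**Ascent.** At the current point, use the local coordinates
$$j(u,U)=J\big(m+Au,\ A(I+U)\big).$$
At the origin,
$$\partial_uj=\mathbb E[f\xi]-\tau A^\top m,\qquad\partial_Uj=\mathbb E[f(\xi\xi^\top-I)]-\tau A^\top A+\tau I,$$
where $f$ is evaluated at $m+A\xi$.

On $\|(u,U)\|\le1/2$, the Hessian of $j$ has norm at most some $\Lambda=\mathrm{poly}(d)$. For the first term of $J$, this holds because the derivatives fall on a Gaussian density and $0\le f\le1$. For the second, it follows from $\tau\|A\|_F^2\le6$.

Estimate the gradient within $\nu/4$ by sampling. Stop if the estimate has norm at most $\nu$. Otherwise take a step of length $\nu/(2\Lambda)$ in its direction, which increases $J$ by at least $\nu^2/(4\Lambda)$. We stop within $4\Lambda/\nu^2$ steps, at a point with $\|\nabla j\|\le2\nu$. Polynomially many samples make all estimates accurate with probability at least $1-\beta$. We output $\mathcal N=\mathcal N(m,AA^\top)$.

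**A nearby critical point.** Let $k(u)=j(u,0)$. The formulas above give $\nabla^2k(0)=\partial_Uj-\tau I$. Third derivatives of $k$ along unit vectors are at most $\sqrt6$ in absolute value, this being the $L^2$ norm of the third Hermite polynomial. So on $\|u\|\le\tau/10$,
$$-\tfrac32\tau I\preceq\nabla^2k(u)\preceq-\tfrac12\tau I.$$
On the boundary of this ball,
$$k(u)-k(0)\le\frac{\tau}{10}\Big(2\nu-\frac{\tau^2}{40}\Big)<0.$$
Hence $k$ has a critical point $u^*$ inside the ball.

Put $m^*=m+Au^*$. At $m^*$, the gradient of $\mathbb Ef(\,\cdot+A\xi)$ is exactly $\tau m^*$. Its Hessian in the coordinates $u$ is
$$W=\nabla^2k(u^*)+\tau A^\top A\succeq-\tfrac32\tau I.$$

**Contraction toward $z^*$.** Consider the function
$$s\mapsto\mathbb E f\big((1-s)(m^*+A\xi)+sz^*\big).$$
By hypothesis, its derivative at $0$ is at least $\mathbb E\,g(m^*+A\xi)$. Computing this derivative gives
$$\mathbb E\,g(m^*+A\xi)\le\tau\,m^{*\top}(z^*-m^*)-\operatorname{tr}W\le\tau\big(D^2/4+3d/2\big).$$

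Letting $s\to1$ in the hypothesis shows that $g\le1$. The Gaussians centered at $m$ and $m^*$ are within $\|u^*\|\le\tau$ in total variation. Therefore $\mathbb E_{\mathcal N}\,g\le\tau(D^2+2d+1)=\beta$. ∎
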